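# ERROR-CORRECTING BELIEF EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Bayesian Filtering (NBF) carries a belief from one step to the next through $n$ particles drawn from a generative model. We ask what it gains when this model has more dimensions than the beliefs require. For beliefs in a $d$-dimensional exponential family on a finite state space, an $m$-dimensional generator can follow the posterior for $T$ steps with total variation error $O(T^{d/(2m)}/\sqrt n)$. The spare dimensions hold an error-correcting code for the belief. We prove a matching lower bound over all embeddings in static, isotropic environments, where the particle complexity is therefore $\Theta(T^{d/m}/\varepsilon^2)$. In particular, generators that output only members of the belief family are polynomially worse than generators that make small, deliberate errors.

## 1 INTRODUCTION

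A filter must remember what it has seen. Neural Bayesian Filtering (Solinas et al., 2025) does so by generating particles from a belief embedding, simulating and weighting them, and embedding the result. The old embedding is discarded, so everything the filter knows about the past has to survive in a random sample.

As an example, consider an observer who collects weak evidence about two independent hidden bits. The posterior is always a product distribution, described by two numbers. The obvious embedding estimates these numbers from the particles. Each step adds noise of order $n^{-1/2}$, so after $T$ steps the belief has drifted by about $\sqrt{T/n}$. A third coordinate could represent the correlation between the bits. It appears useless, because the true correlation is always zero.

Such spare coordinates are common. Solinas et al. use embeddings of length 8 for planar distributions specified by a center, a radius and a width. They prove an $n^{-1/2}$ rate for a perfect model at a fixed horizon, with a tail bound proportional to the horizon. The embedding dimension plays no role in that bound.

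In this paper, we determine what spare dimensions are worth. In the example, the third coordinate lowers the number of particles from order $T$ to order $T^{2/3}$, and no model does better. The filter writes the low-order digits of its belief into small perturbations of the distribution it reports, including a small false correlation. It reads them back from the next set of particles.

### 1.1 MAIN CONTRIBUTIONS

**Error-Correcting Embeddings** We construct an embedding for a fixed softmax generator that reaches accuracy $\varepsilon$ over $T$ steps with $O(T^{d/m}/\varepsilon^2)$ particles. It allows adaptive control and needs no mixing assumption.

**A Matching Lower Bound** We show that this dependence on $T$ and $\varepsilon$ is optimal for every $d\le m$, with no logarithmic gap. We also show that a fixed Lipschitz model gains nothing in the exponent from its spare dimensions.

## 2 BACKGROUND

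### 2.1 NOTATION

Let $X$ be a set of $k$ **Markov states**, and let $p_0\in\Delta X$ have full support. Fix $s:X\to\mathbb R^d$ such that $1,s_1,\dots,s_d$ are linearly independent. The **belief family** $\mathcal P$ consists of the distributions
$$b_u(x)\overset{\text{def}}{=}p_0(x)\exp\big(u\cdot s(x)-A(u)\big),\qquad u\in\mathbb R^d,$$
where $A(u)$ normalizes. The hidden state starts from $p_0$ and moves according to an invertible **transition matrix** $\Gamma$ that maps $\mathcal P$ into itself.

At step $t$, the new state $x$ emits an **observation** $y_t$. Its likelihood $H_t(x)[y_t]$ is proportional, as a function of $x$, to $\exp(\lambda_t(y_t)\cdot s(x))$. The **control** may choose $H_t$ from the earlier observations. The true belief is then $p_t=b_{u_t}$ for some $u_t$. Let $\mathcal G$ be the set of such environments and controls for which $|u_t|\le1$ always. Rescaling $s$ gives any other radius.

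We call $\mathcal G$ **static** if $\Gamma=I$, and **isotropic** if $|s(x)|$ does not depend on $x$. Here are two isotropic examples, both with uniform $p_0$.

- **Hidden bits.** Here $X=\{\pm1\}^d$ and $s(x)=x$. Beliefs are product distributions, and $\Gamma$ may flip bits independently with any probability other than $1/2$.
- **Heading.** Here $X=\mathbb Z_k$ and $s(x)=(\cos\frac{2\pi x}k,\sin\frac{2\pi x}k)$. Beliefs are discrete von Mises distributions, and $\Gamma$ may be a rotation.

We write $T$ for the horizon and $\|\cdot\|$ for total variation distance. Positive constants $c,C$ may change between lines. They never depend on $n$, on $T$, or on the member of $\mathcal G$.

### 2.2 NEURAL BAYESIAN FILTERING

A **model** consists of a generator $\theta\mapsto q_\theta\in\Delta X$, an embedding function $\mathcal E$, and an initial embedding $\theta_0$. All maps are measurable. At step $t$, NBF does the following:

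1. Draw $x_1,\dots,x_n$ independently from $q_{\theta_{t-1}}$.
2. Simulate $x_i'\sim\Gamma(x_i,\cdot)$ and compute normalized weights $w_i\propto H_t(x_i')[y_t]$.
3. Set $\theta_t=\mathcal E(x'_{1:n},w_{1:n})$ and report the belief $q_{\theta_t}$.

Like Solinas et al., we take the largest error over the horizon:
$$\operatorname{err}(n,T)\overset{\text{def}}{=}\sup_{\mathcal G}\ \mathbb E\max_{1\le t\le T}\|q_{\theta_t}-p_t\|.$$
Models may be tuned to $n$ and $T$.

## 3 EMBEDDING BELIEFS WITH SPARE DIMENSIONS

### 3.1 MODEL DEFINITION

**Generator Dimension.** The length of $\theta$ alone is no restriction, since one real number can encode many. We measure the range of the generator instead. Put $\delta_0=\frac12\min_{|u|\le1,\,x}b_u(x)$, and let $Q$ be the set of outputs $q_\theta$ with $\min_xq_\theta(x)\ge\delta_0$.

The generator has **dimension $m$**, with constant $\Lambda$, if for all $0<\varrho\le\delta$, each subset of $Q$ of diameter at most $\delta$ can be covered by $\Lambda(\delta/\varrho)^m$ sets of diameter at most $\varrho$. We hold $\Lambda$ fixed as $n$ and $T$ vary. Three cases matter:

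- A bi-Lipschitz generator on a subset of $\mathbb R^m$ has dimension $m$.
- Every generator has dimension $k-1$.
- A generator whose outputs lie in $\mathcal P$ has dimension $d$, however long its embedding is. We call it **faithful**.

**Softmax Generator.** Given $d\le m\le k-1$, extend $s$ to $\tilde s:X\to\mathbb R^m$ with $1,\tilde s_1,\dots,\tilde s_m$ linearly independent. Set
$$q_\theta(x)\propto p_0(x)\exp(\theta\cdot\tilde s(x)),\qquad\theta\in\mathbb R^m. \tag{1}$$
Then $q_{(u,0)}=b_u$. This generator has dimension $m$, because $Q$ is the image of a compact set on which (1) is bi-Lipschitz.

### 3.2 ILLUSTRATIVE EXAMPLE: TWO BITS

Take $\tilde s(x)=(x_1,x_2,x_1x_2)$ and a target accuracy $\varepsilon$. Unbiased errors accumulate like a random walk, so each step may lose about $\varepsilon/\sqrt T$. A square of beliefs of side $\varepsilon$ contains $T$ grid points at that resolution.

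To represent these points, the filter may report any distribution in a three-dimensional cube of side $\varepsilon$. With $n$ particles it can distinguish about $(\varepsilon\sqrt n)^3$ of them. This suggests $n\approx T^{2/3}/\varepsilon^2$, and in general
$$(\varepsilon\sqrt n)^m\approx T^{d/2}.$$

This count leaves two problems. First, densely packed codewords are misread at a constant rate, and those mistakes must not build up. Second, a better filter might concentrate its codewords wherever the belief is about to go. The results below resolve both.

## 4 FILTERING WITH SPARE DIMENSIONS

Our embedding decodes the previous belief from the particle counts, reads the likelihood from the weights, applies Bayes' rule, and encodes the result. The code consists of nested boxes, with wider gaps protecting the more significant digits. Each codeword is shifted within its box so that decoding is exactly unbiased, even when misreadings are counted. Appendix A gives pseudocode.

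### 4.1 CONVERGENCE OF NBF WITH AN OPTIMAL MODEL

**Theorem 4.1** (Upper Bound). *Let $d\le m\le k-1$. For all $n,T\ge1$, there is a model with generator (1) and a permutation-invariant embedding such that*
$$\operatorname{err}(n,T)\le C\,\frac{T^{d/(2m)}}{\sqrt n}.$$

**Theorem 4.2** (Lower Bound). *Let $\mathcal G$ be static and isotropic. For all $n\ge1$ and $T\ge2$, every model whose generator has dimension $m\ge d$ satisfies*
$$\operatorname{err}(n,T)\ge c\,\min\Big\{1,\frac{T^{d/(2m)}}{\sqrt n}\Big\}.$$
*Here $c$ depends only on $p_0,s,m,\Lambda$. The bound holds even if the embedding is also given $t$ and $y_t$.*

Solving both bounds for $n$ gives the particle complexity.

**Corollary 4.3** (Particle Complexity). *Let $\mathcal G$ be static and isotropic, let $d\le m\le k-1$, and fix a sufficiently large $\Lambda$. For $T\ge2$ and $\varepsilon<c$, the least number of particles with which a generator of dimension $m$ can reach error $\varepsilon$ is*
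$$\Theta\big(T^{d/m}/\varepsilon^2\big).$$
*It is $\Theta(T/\varepsilon^2)$ among faithful models and $\Theta(T^{d/(k-1)}/\varepsilon^2)$ among all models.*

For a heading with at least 33 possible values, a generator of dimension 32 therefore lowers the dependence on the horizon from $T$ to $T^{1/16}$.

### 4.2 CONVERGENCE OF NBF WITH A SMOOTH MODEL

Call a model **$L$-smooth** if, for all particle sets $x$ and all normalized weights $w,w'$,
$$\|q_{\mathcal E(x,w)}-q_{\mathcal E(x,w')}\|\le L\sum_i|w_i-w_i'|.$$

**Theorem 4.4** (Smooth Models). *Let $\mathcal G$ be static and isotropic. For all $n\ge1$ and $T\ge2$, every $L$-smooth model, of any dimension, satisfies*
$$\operatorname{err}(n,T)\ge c\,\min\Big\{1,\frac{\sqrt T}{L\sqrt n}\Big\},$$
*where $c$ depends only on $p_0$ and $s$.*

Fixed mean-pooled features followed by a fixed Lipschitz generator form an $L$-smooth model with constant $L$. Attaining Corollary 4.3 for small $\varepsilon$ requires $L\ge cT^{(1-d/m)/2}$. The proofs are in Appendices B and C.

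## 5 DISCUSSION

The generator in NBF both reports the belief and stores it. These roles favor different models. Fitting the generator to true beliefs pulls its outputs toward $\mathcal P$, while the best long-run accuracy requires outputs outside $\mathcal P$. Regenerating particles is intended to keep impoverishment from accumulating (Solinas et al., 2025; 2026). Theorem 4.2 shows that sampling error accumulates regardless, and Theorem 4.1 shows how far a model can slow it.

The results have limits. Our embedding is discontinuous, its constants grow quickly with $m$, and we do not claim that gradient training would find it. It uses both the weighted and the unweighted particle histogram. The general definition of $\mathcal E$ permits this, but weighted mean pooling supplies only the former. Remark B.2 shows that the weighted histogram suffices in the heading example.

The lower bounds concern static, isotropic environments and use a sensor with continuous output. They need not hold under mixing dynamics. They also do not apply to filters that keep state outside their freshly drawn particles.

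### 5.1 RELATED WORK

Filtering by sampling, weighting and refitting a density goes back to Koller & Fratkina (1998). Our use of relative entropy to add up approximation errors follows Boyen & Koller (1998). Without observations, this loop is the recursive training studied in work on model collapse. Suresh et al. (2024) and Jangjoo et al. (2025) analyze it for likelihood-based estimators. We optimize over all estimators and require the loop to absorb new evidence.

Folding a signal into a space of higher dimension to resist noise is due to Kotel'nikov and Shannon (1949), and the ratio $m/d$ is the classical distortion exponent for one transmission. Our code borrows the combination of digital and analog layers (Mittal & Phamdo, 2002) and the graded separation of digits (Taherzadeh & Khandani, 2008). Filtering adds two requirements: decoding errors must not produce drift, and each codeword must approximate the belief it encodes. Related codes have been proposed for neural representations and short-term memory (Sreenivasan & Fiete, 2011; Koyluoglu et al., 2017).

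Bounds for one transmission do not give Theorem 4.2, because errors need not accumulate when a fixed value is stored digitally. The closest lower bound we know is for the coin problem. Braverman et al. (2020) show that approximating the majority of $T$ random bits takes $\Omega(\log T)$ bits of memory. Identifying our exponent requires the sharp constant in front of the logarithm, in $d$ dimensions and for noisy memory. Lemma C.2 supplies it. Its main tool is a discrete, smoothed version of the sequences of convex functions in Krylov's (1976) parabolic maximum principle.

## 6 CONCLUSION

Spare embedding dimensions can serve as redundancy against the sampling noise of NBF. In static, isotropic environments, the optimal number of particles grows as $T^{d/m}$, with exponent equal to the ratio of the belief dimension to the generator dimension. Reaching this rate for $m>d$ requires a model that is neither faithful nor uniformly smooth.

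## REFERENCES

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

D. Koller and R. Fratkina. Using learning for approximation in stochastic processes. *ICML*, 1998.

O. O. Koyluoglu, Y. Pertzov, S. Manohar, M. Husain, and I. R. Fiete. Fundamental bound on the persistence and capacity of short-term memory stored as graded persistent activity. *eLife*, 2017.

N. V. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Mathematical Journal*, 17, 1976.

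U. Mittal and N. Phamdo. Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications. *IEEE Transactions on Information Theory*, 48, 2002.

C. E. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 37, 1949.

C. Solinas et al. Neural Bayesian filtering. 2025.

C. Solinas, R. Haluška, M. Schmid, M. Buro, N. R. Sturtevant, and M. Bowling. Belief embedding tree search. arXiv:2610.15046, 2026.

S. Sreenivasan and I. Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nature Neuroscience*, 14, 2011.

A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

M. Taherzadeh and A. K. Khandani. Robust joint source-channel coding for delay-limited applications. arXiv:0805.4023, 2008.

## A EMBEDDING PSEUDOCODE

Let $\Theta=[-3,3]^m$. The maps $\operatorname{enc}$ and $\operatorname{dec}$ come from Lemma B.1, and $\theta_0=\operatorname{enc}(0)$.

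**Algorithm 1:** Error-Correcting Embedding

**input:** simulated particles $x'_{1:n}$ and weights $w_{1:n}$

1. If some state is absent from $x'_{1:n}$, return $\operatorname{enc}(0)$.
2. Let $\hat\theta\in\Theta$ minimize the distance from $q_{\hat\theta}\Gamma$ to the unweighted histogram of $x'_{1:n}$, breaking ties by a fixed rule.
3. Set $\bar u=\operatorname{dec}(\hat\theta)$.
4. Let $w(x)$ be the weight of any particle at $x$. Define $\hat u$ by $b_{\hat u}(x)\propto(b_{\bar u}\Gamma)(x)\,w(x)$.
5. Return $\operatorname{enc}(\hat u)$ if $\hat u\in[-2,2]^d$, and $\operatorname{enc}(0)$ otherwise.

## B PROOF OF THEOREM 4.1

The map $\theta\mapsto q_\theta\Gamma$ is bi-Lipschitz on $\Theta$, since $\Gamma$ is invertible and $\theta$ is an affine function of $\log q_\theta$. Suppose the particles were generated from $\theta\in\Theta$. Hoeffding's inequality then gives
$$\mathbb E_\theta|\hat\theta-\theta|_\infty^j\le C_jn^{-j/2}\qquad(j\ge1). \tag{2}$$
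Moreover, $\hat\theta$ takes finitely many values, with probabilities continuous in $\theta$.

**Lemma B.1** (Unbiased Code). *There is a constant $R\ge1$ with the following property. Let $J\ge0$ be an integer such that $\rho\overset{\text{def}}{=}R\,2^{dJ}/\sqrt n\le1$, and put $h=\rho\,2^{-mJ}$. There are measurable maps $\operatorname{enc}:[-2,2]^d\to\Theta$ and $\operatorname{dec}:\mathbb R^m\to\mathbb R^d$ such that, for $\theta=\operatorname{enc}(u)$,*
$$|\theta-(u,0)|_\infty\le\rho,\qquad\mathbb E_\theta\operatorname{dec}(\hat\theta)=u,\qquad\mathbb E_\theta|\operatorname{dec}(\hat\theta)-u|_\infty^2\le h^2.$$

*Proof.* All distances in this proof are in the maximum norm, and all cells and boxes are half-open cubes.

**Nested boxes.** We build a forest of depth $J$. Each node has a *cell* in $\mathbb R^d$ and a *box* in $\mathbb R^m$. The root cells tile $\mathbb R^d$ with side $\rho$. The box of a root is its cell times $[-\rho/2,\rho/2)^{m-d}$.

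At a node of depth $j<J$, cut the cell into $2^{md}$ equal cubes. Shrink the box about its center by the factor $1-\gamma_j$, where $\gamma_j=2^{-(J-j)/2}/8$, and cut the result into $2^{md}$ equal cubes. Match the two collections by a fixed rule to form the children.

Cells at depth $j$ have side $\rho2^{-mj}$. Since $\sum_j\gamma_j<1/2$, boxes at depth $j$ have side $\ell_j\ge\rho2^{-dj}/2$.

For a leaf with cell center $z$ and box center $\theta^\circ$, define
$$\theta(v)=\theta^\circ+\tfrac{\ell_J}4(v,0),\qquad v\in[-1,1]^d.$$
Put $\alpha=R/(32\sqrt n)$. For $0\le i\le J$, the distance from $\theta(v)$ to the complement of its ancestor box at depth $J-i$ is at least $\alpha2^{i/2}$. Indeed, for $i=0$ it is at least $\ell_J/4\ge4\alpha$. For $i\ge1$ it is at least $\gamma_{J-i}\ell_{J-i}/2\ge\alpha2^{(d-1/2)i}$.

**Decoding.** If $\vartheta$ lies in a leaf box, use that leaf's centers to set
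$$\operatorname{dec}(\vartheta)=z+\tfrac{4h}{\ell_J}(\vartheta-\theta^\circ)_{1:d}.$$
If $\vartheta$ lies in some box but in no leaf box, return the cell center of the deepest node whose box contains it. If it lies in no box, return $\vartheta_{1:d}$. Whenever $\vartheta$ is in a node's box, $\operatorname{dec}(\vartheta)$ is within $2h$ of that node's cell.

Fix $u\in[-2,2]^d$ and the leaf whose cell contains it. Every $\theta(v)$ for this leaf is within $\rho$ of $(u,0)$, so it belongs to $\Theta$. Generate particles from $\theta(v)$, and write
$$\zeta=|\hat\theta-\theta(v)|_\infty/\alpha,\qquad e=|\operatorname{dec}(\hat\theta)-z-hv|_\infty.$$
There are three cases.

- If $\zeta<1$, then $\hat\theta$ is in the correct leaf box, and $e\le4h\alpha\zeta/\ell_J\le h\zeta/4$.
- If $2^{(i-1)/2}\le\zeta<2^{i/2}$ with $1\le i\le J$, then $\hat\theta$ is in the correct box at depth $J-i$. Hence $e\le(2^{mi}+3)h\le2^{m+2}h\zeta^{2m}$.
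- If $\zeta\ge2^{J/2}$, compare $\operatorname{dec}(\hat\theta)$ successively with $\hat\theta_{1:d}$, $\theta(v)_{1:d}$ and $z+hv$. This gives $e\le3\rho+\rho\zeta+2\rho\le6h\zeta^{2m+1}$.

By (2), $\mathbb E\zeta^j\le C_j(32/R)^j$. We can therefore choose $R$, independently of $n$ and $J$, so that $\mathbb Ee^2\le h^2/4$.

**Removing the bias.** The map $\psi(v)=(\mathbb E_{\theta(v)}\operatorname{dec}(\hat\theta)-z)/h$ is continuous and satisfies $|\psi(v)-v|_\infty\le1/2$. Also, $v_0=(u-z)/h$ satisfies $|v_0|_\infty\le1/2$. Thus $v\mapsto v_0+v-\psi(v)$ maps $[-1,1]^d$ into itself.

Brouwer's theorem gives a solution of $\psi(v)=v_0$. Take the lexicographically least solution, which is measurable in $u$, and set $\operatorname{enc}(u)=\theta(v)$. The decoded mean is then $u$. Since $|u-z-hv|_\infty\le h/2$ and $\mathbb Ee^2\le h^2/4$, the second-moment bound follows. $\square$

*Proof of Theorem 4.1.* Let $J\ge0$ be least with $2^{mJ}\ge\sqrt T$. Then
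$$h\sqrt T\le\rho\le R\,2^d\,T^{d/(2m)}/\sqrt n.$$
If $\rho>1$, the theorem holds for any embedding. Assume $\rho\le1$, which implies $T\le n^{m/d}$.

**Absent states.** The entries of $q_\theta\Gamma$ are bounded below on $\Theta$. The probability that line 1 ever returns is therefore at most $Tke^{-cn}\le C/\sqrt n$. At this cost, we may analyze the filter that skips line 1 and is handed the likelihood in line 4.

**One step.** Let $\bar u_t,\hat u_t$ be this filter's values at step $t$, with $\hat u_0=0$. Let $\tau$ be the first time that $\hat u_t\notin[-2,2]^d$, and put $D_t=\mathrm{KL}(p_t\,\|\,b_{\hat u_t})$.

Condition on all observations and particles through step $t-1$, and suppose $\tau\ge t$. We have
$$\mathrm{KL}(p_{t-1}\|b_{\bar u_t})-D_{t-1}=A(\bar u_t)-A(\hat u_{t-1})-(\bar u_t-\hat u_{t-1})\cdot\mathbb E_{p_{t-1}}s.$$
The Hessian of $A$ is a covariance matrix of $s$, so it is bounded on $\mathbb R^d$. By Lemma B.1 and Taylor's theorem, the right side has conditional expectation at most $Ch^2$.

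Applying $\Gamma$ to both arguments cannot increase relative entropy. By the chain rule, conditioning both on $y_t$ cannot increase it on average. This uses the fact that $y_t$ has its true predictive law even given the new particles, which depend on the hidden states only through past observations. The conditional expectation of $D_t$ is thus at most $D_{t-1}+Ch^2$.

**All steps.** The process $D_{t\wedge\tau}+Ch^2(T-t)$ is a nonnegative supermartingale, and $D_0=0$. For $D^*=\max_{t\le T}D_{t\wedge\tau}$, the maximal inequality gives $\Pr[D^*\ge r^2]\le CTh^2/r^2$. Integrating over $r$ yields $\mathbb E\sqrt{D^*}\le Ch\sqrt T$.

By compactness, $\mathrm{KL}(b_u\|b_v)\ge c$ when $|u|\le1$ and $|v|_\infty=2$. Convexity in $v$ extends this to $|v|_\infty\ge2$. Hence $\tau\le T$ implies $D^*\ge c$.

For $t<\tau$, Lemma B.1 and Pinsker's inequality give $\|q_{\theta_t}-p_t\|\le C\rho+\sqrt{D^*}$. In either case, the largest error is at most $C\rho+C\sqrt{D^*}$. Its expectation is at most $C\rho$. $\square$

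**Remark B.2.** In the heading example with $k\ge7$, Algorithm 1 is a function of the weighted histogram alone. Suppose two positive count vectors $a,a'$, each with sum $n$, give the same weighted histogram under two likelihoods. Then $v=\log(a/a')$ has Fourier support in $\{0,\pm1\}$.

Write $v=\sum_p v_p\log p$, where $p$ ranges over primes and each $v_p$ is an integer vector. Logarithms of primes are linearly independent over the algebraic numbers (Baker, 1975, Theorem 2.1). Each $v_p$ therefore also has Fourier support in $\{0,\pm1\}$.

Some $j\not\equiv\pm1\pmod k$ is coprime to $k$. The coefficients of $v_p$ at $\pm1$ are Galois conjugates of its coefficient at $j$, so they vanish. Thus $v$ is constant and $a=a'$. The weighted histogram determines the counts, and hence the weights.

## C PROOFS OF THEOREMS 4.2 AND 4.4

We first prove a lemma about convex functions. We use it to bound the memory needed to follow a random walk, and then reduce that problem to filtering.

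Throughout, $Z,Z_1,Z_2,\dots$ are independent and uniform on the unit ball of $\mathbb R^d$, and $S_t=Z_1+\dots+Z_t$. Put $\kappa=2^{-d-4}$.

Let $\mathcal C$ be the set of convex functions $f:\mathbb R^d\to\mathbb R$ whose Legendre conjugate $f^*$ is finite and 1-strongly convex. Every such $f$ has a 1-Lipschitz gradient.

**Lemma C.1** (Lowering a Convex Function). *Let $f\in\mathcal C$, and let $O\subset\mathbb R^d$ be covered by $N$ balls of radius 4. There is $\tilde f\in\mathcal C$ with $\tilde f\le f$ such that*
$$\mathbb Ef(v+Z)\ge\tilde f(v)+\kappa\mathbf 1_O(v)\ \text{ for all }v,\qquad\int(\tilde f^*-f^*)\le C_dN.$$

*Proof.* Call $v$ *flat* if $\mathbb Ef(v+Z)<f(v)+\kappa$. In each ball that contains a flat point, choose one such point $v$ and define
$$P_v(x)=f(v)+\nabla f(v)\cdot(x-v)+\tfrac12|x-v|^2-33.$$
On that ball $|x-v|\le8$, so convexity gives $P_v\le f-1$.

Define $\tilde f$ by $\tilde f^*=\max(f^*,\max_vP_v^*)$. Then $\tilde f\in\mathcal C$, and $\tilde f$ lies below $f$ and every $P_v$. At flat points of $O$ we have $\tilde f\le f-1$, so the first claim follows from Jensen's inequality. At other points of $O$ it follows from the definition of flatness. Outside $O$ it again follows from Jensen's inequality.

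For the integral, fix a chosen $v$ and put $\varphi(z)=f(v+z)-f(v)-\nabla f(v)\cdot z$. Then $0\le\varphi(z)\le|z|^2/2$ and $\mathbb E\varphi(Z)<\kappa$. For $|z|\le1/2$, convexity bounds $\varphi(z)$ by its average over the ball of radius $1/2$ about $z$. Hence $\varphi(z)\le2^d\kappa=1/16$.

The function $\chi(w)=\varphi^*(w)-|w|^2/2$ is convex and nonnegative, and $\chi(0)=0$. For $|w|=1/2$,
$$\chi(w)\ge|w|^2-\varphi(w)-|w|^2/2\ge1/16.$$
Therefore $\chi(w)\ge|w|/8$ whenever $|w|\ge1/2$. Computing the two conjugates gives
$$(P_v^*-f^*)(\nabla f(v)+w)=33-\chi(w).$$
The positive part is at most 33 and vanishes for $|w|>264$. Summing its integral over the chosen points proves the second claim. $\square$

A **tracker** has an initial state $M_0$ independent of the walk. At step $t$, it draws $M_t$ from a kernel $K_t(\cdot\mid M_{t-1},Z_t)$ using fresh randomness, and it outputs $g_t(M_t)\in\mathbb R^d$.

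The tracker has **width** $W\ge1$ if there are measures $\mu_t$ of total mass at most $W$ such that
$$K_t(B\mid\omega,z)\le\mu_t(B)+\tfrac14\qquad\text{for all }B,\omega,z. \tag{3}$$
It has **local width** $W$ if $\mu_t$ may also depend on the previous state $\omega$. For example, a machine with $W$ states has width $W$.

**Lemma C.2** (Following a Random Walk). *Suppose that $\max_{1\le t\le T}|g_t(M_t)-S_t|\le a$ with probability at least $3/4$.*

*(i) If the tracker has width $W$, then $a\ge c_d\min\{\sqrt T,\ TW^{-1/d}\}$.*

*(ii) If it has local width $W$, then $a\ge c_d\sqrt T\,W^{-1/d}$.*

*Proof.* We bound the total variance the tracker can lose. We then show that it loses variance at each step unless many possible estimates lie nearby. Finally, we show that this exception cannot occur too often.

**The variance budget.** Let $\tau$ be the first $t\ge1$ with $|g_t(M_t)-S_t|>a$. Define $\bar M_t=M_t$ if $\tau>t$, and $\bar M_t=(\dagger,S_t)$ otherwise, where $\dagger$ is a new symbol. Put
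$$V_t=\mathbb E[S_t\mid\bar M_t],\qquad e_t=S_t-V_t.$$
On $\{\tau\le t\}$ we have $e_t=0$. On $\{\tau>t\}$, both $S_t$ and $V_t$ are within $a$ of $g_t(M_t)$, and $V_t=v_t(M_t)$ for a fixed function $v_t$. Thus $|e_t|\le2a$ always.

Let $\mathcal A_t=\sigma(\bar M_{t-1},Z_t,M_t)$ and $\mathcal B_t=\sigma(\mathcal A_t,\bar M_t)$. On $\{\tau\ge t\}$, the law of $(Z_t,M_t)$ given the past depends only on $\bar M_{t-1}$. Elsewhere $e_{t-1}=0$. Hence $\mathbb E[e_{t-1}\mid\mathcal A_t]=0$. Define
$$\Delta_t=\mathbb E[e_{t-1}\mid\mathcal B_t],\qquad U_t=\mathbb E[S_t\mid\mathcal B_t]=V_{t-1}+Z_t+\Delta_t,\qquad\eta_t=U_t-V_t.$$
Then $\mathbb E[\Delta_t\mid\mathcal A_t]=0$ and $\mathbb E[\eta_t\mid\bar M_t]=0$.

On $\{\tau>t\}$ we have $\bar M_t=M_t$, so $\Delta_t$ agrees there with an $\mathcal A_t$-measurable vector. Let $\mathbf n$ be the direction of that vector, with $\mathbf n=0$ where it vanishes. Then
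$$\mathbb E[|\Delta_t|;\tau>t]=\mathbb E[\mathbf n\cdot e_{t-1};\tau>t]=-\mathbb E[\mathbf n\cdot e_{t-1};\tau=t]\le2a\Pr[\tau=t].$$
Also $|\Delta_t|\le2a$, and $\Delta_t=0$ on $\{\tau<t\}$. It follows that $\mathbb E|\Delta_t|^2\le8a^2\Pr[\tau=t]$.

Orthogonality of conditional expectations gives
$$\mathbb E|e_t|^2=\mathbb E|e_{t-1}|^2-\mathbb E|\Delta_t|^2+\mathbb E|\eta_t|^2.$$
Summing over $t\le T$, and using $\Pr[\tau\le T]\le1/4$, we obtain
$$\sum_t\mathbb E|\Delta_t|^2\le2a^2,\qquad\sum_t\mathbb E|\eta_t|^2\le6a^2,\qquad\sum_t\mathbb E|V_t-V_{t-1}-Z_t|^2\le16a^2. \tag{4}$$

**Uncrowded steps.** For $0<r\le1$, define the *crowded* set
$$O_t=\big\{v:\ \mu_t\{\omega:|v_t(\omega)-v|\le2\}>r^{-d}/4\big\}.$$
Suppose $\tau\ge t$ and $V_{t-1}=v\notin O_t$. By (3) and Fubini's theorem, the conditional probability that $|v_t(M_t)-v-Z_t|\le r$ is at most
$$\tfrac14+r^d\,\mu_t\{\omega:|v_t(\omega)-v|\le2\}\le\tfrac12. \tag{5}$$
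Since $V_t=v_t(M_t)$ on $\{\tau>t\}$, Markov's inequality gives
$$\tfrac12\Pr[\tau\ge t,\ V_{t-1}\notin O_t]\le\Pr[\tau=t]+r^{-2}\,\mathbb E|V_t-V_{t-1}-Z_t|^2.$$
Sum over $t$, and use (4) and $\Pr[\tau\ge t]\ge3/4$. This yields
$$\frac T4\le\frac{3T}4-\frac12\le\frac{32a^2}{r^2}+\sum_{t=1}^T\Pr[V_{t-1}\in O_t]. \tag{6}$$

For (ii), take $r=(4W)^{-1/d}$. Then (5) holds at every $v$, even if $\mu_t$ depends on $M_{t-1}$. So (6) holds without its last term, which proves (ii).

**Crowded steps.** For (i), choose a maximal subset of $O_t$ with pairwise distances greater than 4. The balls of radius 2 about its points are disjoint, so it has at most $4Wr^d$ points. Thus $O_t$ is covered by at most $4Wr^d$ balls of radius 4.

Put $\beta=\kappa/8$ and $f_T(v)=\beta|v|^2/2$. Working backward, obtain $f_{t-1}$ by applying Lemma C.1 to $f_t$ and $O_t$. Then
$$\begin{aligned}\mathbb Ef_t(V_t)+\tfrac12\mathbb E|\eta_t|^2&\ge\mathbb Ef_t(U_t)\\&\ge\mathbb Ef_t(V_{t-1}+Z_t)\\&\ge\mathbb Ef_{t-1}(V_{t-1})+\kappa\Pr[V_{t-1}\in O_t].\end{aligned}$$
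The first inequality uses the Lipschitz gradient and $\mathbb E[\eta_t\mid\bar M_t]=0$. The second is Jensen's inequality given $\mathcal A_t$. The third uses Lemma C.1 and the independence of $Z_t$ and $V_{t-1}$.

Write $\Phi=-f_0(0)\ge0$. Since $V_0=0$ and $\mathbb E|V_T|^2\le T$, summing gives
$$\kappa\sum_t\Pr[V_{t-1}\in O_t]\le\frac{\kappa T}{16}+\Phi+3a^2. \tag{7}$$
We have both $f_0^*\ge\Phi$ and $f_0^*\ge f_T^*$. The integral bound in Lemma C.1 therefore yields
$$c_d\,\beta^{d/2}\Phi^{1+d/2}=\int\Big(\Phi-\frac{|w|^2}{2\beta}\Big)_+dw\le\int(f_0^*-f_T^*)\le C_d\,TWr^d.$$
Choose $r=\min\{1,c_1\sqrt T\,W^{-1/d}\}$. If $c_1$ is small enough in terms of $d$, then $\Phi\le\kappa T/16$. Equations (6) and (7) now give
$$\frac T8\le\frac{32a^2}{r^2}+\frac{3a^2}\kappa.$$
Hence $a\ge c_d\,r\sqrt T$, which proves (i). $\square$

*Proof of Theorem 4.2.*

**The environment.** Write $\varsigma=|s(x)|$ and $\sigma=\sigma_0/\sqrt T$, where $\sigma_0>0$ satisfies $\sigma_0\varsigma/2+4\sigma_0^2\le1/16$. The sensor emits a point $y$ of the unit ball with density
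$$\exp(\sigma y\cdot s(x))/c_\sigma$$
relative to the uniform law. By isotropy, $c_\sigma$ does not depend on $x$. Thus $u_t=\sigma(y_1+\dots+y_t)$.

Once $|u_t|>1/2$, the control turns the sensor off, and all later observations are uniform. Since $\sigma\le1/2$, this environment belongs to $\mathcal G$.

Compare its observations with the reference law $y_t=Z_t$. For each hidden state, the relative entropy of the reference law with respect to the true law is at most $T\log c_\sigma\le\sigma_0^2\varsigma^2/2$. By Pinsker's inequality and convexity, the observation laws are within total variation $\sigma_0\varsigma/2$. Doob's inequality also gives $\Pr[\max_{t\le T}|\sigma S_t|>1/2]\le4\sigma_0^2$.

We may assume $16\operatorname{err}(n,T)<\delta_0$. Fix any $\delta$ with $16\operatorname{err}(n,T)<\delta\le\delta_0$. By Markov's inequality and the preceding bounds, the following event has reference probability at least $7/8$:
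$$|\sigma S_t|\le\tfrac12\quad\text{and}\quad\|q_{\theta_t}-b_{\sigma S_t}\|\le\delta\qquad\text{for all }1\le t\le T. \tag{8}$$

**The tracker.** Let $Q_\delta$ be the set of generator outputs within $\delta$ of $\{b_u:|u|\le1\}$. It is a nonempty subset of $Q$.

Let $F_t(\xi,z)$ be the belief reported at step $t$ from particles $\xi$ and observation $z$, with the sensor on. If this belief is outside $Q_\delta$, replace it by a fixed element of $Q_\delta$. Consider the process
$$\xi_0\sim q_{\theta_0}^{\otimes n},\qquad q_t=F_t(\xi_{t-1},Z_t),\qquad\xi_t\sim q_t^{\otimes n}.$$
It can be coupled to agree with the filter on the event (8).

The map $u\mapsto b_u$ is bi-Lipschitz on the unit ball. Extend its inverse to a Lipschitz map $\iota:\Delta X\to\mathbb R^d$, and put $a=\operatorname{Lip}(\iota)\,\delta/\sigma=C\delta\sqrt T$. Let $\nu$ be the first $t\ge1$ with $|\iota(q_t)/\sigma-S_t|>a$. Then $\Pr[\nu\le T]\le1/8$.

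To estimate $S_t$ from the particles, simulate one extra step. Take fresh copies $Z_t'$ of $Z$, and for $t\le T-1$ set
$$M_t=(\xi_t,Z_t'),\qquad g_t(M_t)=\iota\big(F_{t+1}(\xi_t,Z_t')\big)/\sigma-Z_t'.$$
Exchanging $Z_t'$ with $Z_{t+1}$ shows that
$$\Pr[\nu>t,\ |g_t(M_t)-S_t|>a]=\Pr[\nu=t+1].$$
So the probability that this tracker errs by more than $a$ in its $T-1$ steps is at most $2\Pr[\nu\le T]\le1/4$.

**Its width.** Put $\varrho=\sqrt{\delta_0/(32n)}$. If $q,q'\in Q$ and $\|q-q'\|\le\varrho$, then
$$\mathrm{KL}(q\|q')\le\sum_x\frac{(q(x)-q'(x))^2}{q'(x)}\le\frac{4\varrho^2}{\delta_0}.$$
Pinsker's inequality gives $\|q^{\otimes n}-q'^{\otimes n}\|\le1/4$.

Suppose $Q_\delta$ is covered by $W$ subsets of diameter at most $\varrho$. Choose one $q$ from each, and let $\mu_t$ be the sum of the corresponding measures $q^{\otimes n}\otimes\operatorname{Law}(Z)$. Then (3) holds, so the tracker has width $W$.

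Let $\bar\delta=\max\{\delta,n^{-1/2}\}$. A $\bar\delta$-net of $\{b_u:|u|\le1\}$ splits $Q_\delta$ into at most $C\bar\delta^{-d}$ sets of diameter at most $4\bar\delta$. Since the generator has dimension $m$, we may take
$$W\le C\,\bar\delta^{-d}(\bar\delta\sqrt n)^m.$$
Apply Lemma C.2(i) with horizon $T-1\ge T/2$. It gives
$$\delta\ge c\min\big\{1,\ \sqrt T\,\bar\delta\,(\bar\delta\sqrt n)^{-m/d}\big\}.$$

Suppose $\delta<c$. If $\delta\ge n^{-1/2}$, the inequality says $(\delta\sqrt n)^{m/d}\ge c\sqrt T$. If $\delta<n^{-1/2}$, it says $\delta\ge c\sqrt{T/n}$. Since $m\ge d$, both cases give $\delta\ge c\,T^{d/(2m)}/\sqrt n$. Letting $\delta$ decrease to $16\operatorname{err}(n,T)$ completes the proof. $\square$

*Proof of Theorem 4.4.* Use the same environment and tracker. For fixed particles $\xi$, the normalized weights $w_i(z)\propto\exp(\sigma z\cdot s(\xi_i))$ satisfy
$$\sum_i|w_i(z)-w_i(z')|\le2\sigma\varsigma|z-z'|.$$
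By $L$-smoothness, the set $\{F_t(\xi,z):|z|\le1\}$ is covered by $W\le C(1+L\sigma\sqrt n)^d$ sets of diameter at most $\varrho$. This count includes the fixed replacement element. The tracker therefore has local width $W$, and Lemma C.2(ii) gives
$$\delta\ge\frac{c}{1+L\sqrt{n/T}}.$$
Letting $\delta$ decrease to $16\operatorname{err}(n,T)$ proves the theorem. $\square$
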